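# On a Two-Step Algorithm for Hierarchical Fixed Point Problems: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorems of Cianciaruso, Marino, Muglia, and Yao for their two-step algorithm in Hilbert space. The squared error is bounded by a linear function of a weighted mean of the iterates, up to a vanishing term, and no estimate of $x_{n+1}-x_n$ is needed. On the parameters we assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n/\alpha_n$ has a finite limit, and either $\alpha_{n-1}/\alpha_n\to1$ or $\sum|\alpha_n-\alpha_{n-1}|<\infty$. These assumptions are weaker than the original ones.

## 1. Introduction and Preliminary Results

When a nonexpansive mapping has many fixed points, one of them can be selected by adding vanishing regularization terms to the iteration. With two such terms, the selected point depends on the ratio of their coefficients. We show that, for the two-step algorithm of [1], one short argument covers every finite limit of this ratio.

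Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, the mappings $S,T:C\to C$ are nonexpansive, $\mathrm{Fix}(T)\neq\emptyset$, and $f:C\to C$ is a contraction with coefficient $\rho\in(0,1)$. The hierarchical fixed point problem asks for $x^*\in\mathrm{Fix}(T)$ with $\langle (I-S)x^*,x^*-y\rangle\le0$ for all $y\in\mathrm{Fix}(T)$. Its regularized form, for $\tau\in[0,\infty)$, is

$$\tilde x\in\mathrm{Fix}(T),\qquad \langle (I-f)\tilde x+\tau(I-S)\tilde x,\ \tilde x-y\rangle\le0\quad\forall y\in\mathrm{Fix}(T).\tag{1.1}$$

Following the weakly convergent method of Moudafi [2] and the strongly convergent method of Maingé and Moudafi [3], Cianciaruso, Marino, Muglia, and Yao [1] introduced the algorithm

$$\begin{aligned}x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)Ty_n,\quad n\ge1,\\ y_n&=\beta_nSx_n+(1-\beta_n)x_n,\end{aligned}\tag{1.2}$$

where $x_1\in C$ and $\alpha_n,\beta_n\in[0,1]$. Assuming $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n/\alpha_n\to\tau$, and regularity conditions on both sequences, they proved strong convergence to the solution of (1.1). Their Theorem 2.4 treats $\tau=0$. Their main result, Theorem 2.5, treats $0<\tau<\infty$ and rests on the rate $\|x_{n+1}-x_n\|=o(\beta_n)$. These results were extended in [4, 5], and variants with $\tau=0$ appear in [6, 7]. We know of no earlier simplification of the proof for $0<\tau<\infty$.

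Our proof starts from the observation that the remainder in the usual recursion for $\|x_n-\tilde x\|^2$ is, up to a negligible term, *linear* in the iterates. After summing the recursion, it is therefore enough to locate the weak cluster points of a weighted mean of the iterates.

The recursion itself is [1, (2.18)], which is used there only for $\tau=0$, and we sum it as in the usual proof of Xu's lemma on real sequences [8]. The argument that cluster points of means are fixed points comes from the nonlinear ergodic theory of Baillon [9] and Brézis and Browder [10]. Banach limits and Cesàro means have been applied to Halpern's iteration in [11, 12], in combination with asymptotic regularity. Weak convergence of weighted means is also studied for other hierarchical methods (see, e.g., [13]). No result of these papers is assumed below.

Besides Banach's contraction principle, we use three textbook facts.

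- The set $\mathrm{Fix}(T)$ is closed and convex.
- The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $z\in K$ equals $P_Kx$ exactly when $\langle x-z,y-z\rangle\le0$ for all $y\in K$.
- Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

We now define the means. Given $(\gamma_n)\subset(0,1)$, put $\pi_0=1$ and

$$\pi_n=\frac{\pi_{n-1}}{1-\gamma_n},\qquad w_n=\pi_n-\pi_{n-1}=\gamma_n\pi_n,\qquad M_n[b_k]=\frac1{\pi_n}\sum_{k=1}^nw_kb_k,\tag{1.3}$$

where $(b_k)$ is a sequence in $\mathbb R$ or in $H$.

**Lemma 1.1.** *Suppose that $\gamma_n\to0$, $\sum\gamma_n=\infty$, and either $|\gamma_n-\gamma_{n-1}|/\gamma_n\to0$ or $\sum|\gamma_n-\gamma_{n-1}|<\infty$. Then $\pi_n\to\infty$, and for every bounded real sequence $(b_k)$:*

(a) *if $b_k\to b$, then $M_n[b_k]\to b$;*

(b) *$M_n[b_{k+1}-b_k]\to0$.*

*Proof.* Since $w_n\ge\gamma_n$, the sequence $(\pi_n)$ increases to $\infty$. The weights $w_k/\pi_n$, $1\le k\le n$, are positive, have sum $1-1/\pi_n$, and tend to $0$ for each fixed $k$. This gives (a).

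For (b), summation by parts yields

$$|M_n[b_{k+1}-b_k]|\le\Big(\frac{w_1}{\pi_n}+\gamma_n+\frac1{\pi_n}\sum_{k=2}^n|w_k-w_{k-1}|\Big)\sup_k|b_k|,$$

and by (1.3),

$$w_k-w_{k-1}=\gamma_{k-1}w_k+\pi_k(\gamma_k-\gamma_{k-1}).$$

The first term is $o(w_k)$, so its contribution tends to $0$ by (a). Under the first alternative, the second term is also $o(w_k)$. Under the second alternative, its contribution $\sum_{k=2}^n(\pi_k/\pi_n)|\gamma_k-\gamma_{k-1}|$ tends to $0$ by dominated convergence. □

## 2. Convergence of the Two-Step Algorithm

We use the following hypotheses on the parameters of (1.2), with the labels they have in [1]:

(H2) $\beta_n/\alpha_n\to\tau$, where in this paper $\tau\in[0,\infty)$;

(H3) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(H4) $\sum|\alpha_n-\alpha_{n-1}|<\infty$;

(H6) $|\alpha_n-\alpha_{n-1}|/\alpha_n\to0$.

Hypothesis (H2) presupposes that $\alpha_n>0$ for large $n$. After discarding finitely many terms, we may assume this for all $n$. From now on we use (1.3) with $\gamma_n=(1-\rho)\alpha_n$.

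The mapping $g=(f+\tau S)/(1+\tau)$ is a contraction with coefficient $(\rho+\tau)/(1+\tau)$, and (1.1) says exactly that $\tilde x=P_{\mathrm{Fix}(T)}g(\tilde x)$. Hence (1.1) has a unique solution $\tilde x$.

Since (1.2) involves only convex combinations, we may **take $\tilde x$ as the origin**. That is, we replace $C$ by $C-\tilde x$ and each $U\in\{f,S,T\}$ by $U(\cdot+\tilde x)-\tilde x$. Writing $u=f(0)$ and $v=S0$, we can then restate (1.1) as

$$T0=0,\qquad\langle u+\tau v,y\rangle\le0\quad\forall y\in\mathrm{Fix}(T).\tag{2.1}$$

**Proposition 2.1.** *Under (H2) and (H3), the sequence $(x_n)$ is bounded, $y_n-x_n\to0$, and $x_{n+1}-Tx_n\to0$.*

*Proof.* From (1.2), $T0=0$, and the Lipschitz constants of $S$, $f$, and $T$, we get

$$\|y_n-\beta_nv\|\le\|x_n\|,\qquad\|x_{n+1}-\alpha_nu\|\le\alpha_n\rho\|x_n\|+(1-\alpha_n)\|y_n\|.\tag{2.2}$$

By (H2), there is $R$ such that $\alpha_n\|u\|+\beta_n\|v\|\le\gamma_nR$ for all $n$. Thus $\|x_{n+1}\|\le(1-\gamma_n)\|x_n\|+\gamma_nR$, and by induction $\|x_n\|\le\max\{\|x_1\|,R\}$. Since $\alpha_n,\beta_n\to0$, it follows that $y_n-x_n=\beta_n(Sx_n-x_n)\to0$ and

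$$\|x_{n+1}-Tx_n\|\le\alpha_n\|f(x_n)-Ty_n\|+\|y_n-x_n\|\to0.\qquad\square$$

Put $m_n=M_n[x_k]$. This is a convex combination of $0,x_1,\dots,x_n$, so it lies in $C$, and $(m_n)$ is bounded whenever $(x_n)$ is.

**Proposition 2.2.** *Under (H2), (H3), and either (H4) or (H6), every weak cluster point $q$ of $(m_n)$ belongs to $\mathrm{Fix}(T)$.*

*Proof.* Since $q\in C$, we can set $d=q-Tq$ and $b_k=\|x_k-Tq\|^2$. We have

$$\|x_{k+1}-Tq\|\le\|x_{k+1}-Tx_k\|+\|x_k-q\|,$$

so Proposition 2.1 gives $b_{k+1}\le\|x_k-q\|^2+\eta_k$ with $\eta_k\to0$. Therefore

$$\|d\|^2+2\langle d,x_k-q\rangle=b_k-\|x_k-q\|^2\le b_k-b_{k+1}+\eta_k.$$

Applying $M_n$ and Lemma 1.1, we obtain $\|d\|^2+2\langle d,m_n-q\rangle\le o(1)$. Along a subsequence with $m_{n_j}\rightharpoonup q$, this gives $d=0$. □

**Theorem 2.3.** *Suppose that (H2) holds with $\tau\in[0,\infty)$, that (H3) holds, and that either (H4) or (H6) holds. Then the sequence $(x_n)$ defined by (1.2) converges strongly to the unique solution $\tilde x$ of (1.1).*

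*Proof.* As above, we take $\tilde x=0$. Square the inequalities (2.2), using $\|a\|^2\le\|a-b\|^2+2\langle a,b\rangle$, the convexity of $t\mapsto t^2$, and $\rho^2\le\rho$:

$$\begin{aligned}\|y_n\|^2&\le\|x_n\|^2+2\beta_n\langle v,y_n\rangle,\\ \|x_{n+1}\|^2&\le\alpha_n\rho\|x_n\|^2+(1-\alpha_n)\|y_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle.\end{aligned}$$

Substituting the first inequality into the second gives

$$\|x_{n+1}\|^2\le(1-\gamma_n)\|x_n\|^2+2\alpha_n\big(\langle u,x_{n+1}\rangle+\tau\langle v,x_n\rangle+\varepsilon_n\big),\tag{2.3}$$

where, by (H2), (H3), and Proposition 2.1,

$$\varepsilon_n=(1-\alpha_n)\frac{\beta_n}{\alpha_n}\langle v,y_n\rangle-\tau\langle v,x_n\rangle\to0.$$

After multiplication by $\pi_n$, inequality (2.3) telescopes, because $\pi_n(1-\gamma_n)=\pi_{n-1}$. As $\alpha_n\pi_n=w_n/(1-\rho)$, we obtain

$$\begin{aligned}\|x_{n+1}\|^2&\le\frac{\|x_1\|^2}{\pi_n}+\frac2{1-\rho}M_n\big[\langle u,x_{k+1}\rangle+\tau\langle v,x_k\rangle+\varepsilon_k\big]\\ &=\frac2{1-\rho}\langle u+\tau v,m_n\rangle+o(1).\end{aligned}\tag{2.4}$$

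Here Lemma 1.1(a) removes $\varepsilon_k$, and Lemma 1.1(b) replaces $\langle u,x_{k+1}\rangle$ by $\langle u,x_k\rangle$.

Since $(m_n)$ is bounded, $\limsup_n\langle u+\tau v,m_n\rangle=\langle u+\tau v,q\rangle$ for some weak cluster point $q$ of $(m_n)$. By Proposition 2.2 and (2.1), this number is nonpositive. Hence (2.4) gives $x_n\to0$. □

*Remark 2.4.* Theorem 2.3 contains both convergence theorems of [1]. Theorem 2.5 there assumes (H2) with $0<\tau<\infty$, (H3), and

$$\text{(H8)}\ \ \frac{|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|}{\alpha_n\beta_n}\to0,\qquad\text{(H9)}\ \ \sup_n\frac1{\alpha_n}\Big|\frac1{\beta_n}-\frac1{\beta_{n-1}}\Big|<\infty.$$

Since $\beta_n\le1$, (H8) implies (H6), and the variational inequality in that theorem is (1.1) divided by $\tau$.

Theorem 2.4 of [1] is the case $\tau=0$, under an additional condition on $\beta_n-\beta_{n-1}$. Its assertion that $\limsup_n\langle f(\tilde x)-\tilde x,x_n-\tilde x\rangle\le0$ follows from $x_n\to\tilde x$. We do not treat $\tau=\infty$, for which [1, Proposition 2.6] describes weak cluster points only.

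*Remark 2.5.* The proof of [1, Theorem 2.5] first derives $x_{n+1}-x_n\to0$ from Xu's lemma and invokes the demiclosedness principle. It then applies Xu's lemma again, with (H8) and (H9), to get $\|x_{n+1}-x_n\|=o(\beta_n)$. One monotonicity estimate shows that weak cluster points are strong ones, and a second identifies them through the Minty form of (1.1).

Here Lemma 1.1 and Proposition 2.2 replace the first stage, including the two results quoted in it. The single summation (2.4) replaces all the later stages.

*Remark 2.6.* Under the hypotheses of Theorem 2.3, the same proof gives $x_n\to\tilde x$ for the scheme of Maingé and Moudafi [3],

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\qquad y_n=\beta_nSx_n+(1-\beta_n)Tx_n.$$

Indeed, (2.2) and $x_{n+1}-Tx_n\to0$ still hold, while $y_n-x_{n+1}\to0$ takes the place of $y_n-x_n\to0$. Thus $\langle v,x_n\rangle$ becomes $\langle v,x_{n+1}\rangle$ in (2.3) and in $\varepsilon_n$. By Lemma 1.1(b), the last line of (2.4) is unchanged.

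We end with two examples concerning the hypotheses.

*Example 2.7.* Let $\alpha_n=\beta_n=(n+1)^{-\xi}$. Theorem 2.3 applies for all $0<\xi\le1$. The quantity in (H9) is asymptotic to $\xi n^{2\xi-1}$, so [1, Theorem 2.5] requires $\xi\le1/2$.

*Example 2.8.* The assumption "(H4) or (H6)" cannot simply be deleted, as is known for Halpern's iteration from the work of Suzuki [14]. Take $C=[-1,1]$, $T=-I$, $S=I$, $f\equiv1$, and $\alpha_n=\beta_n=(2+(-1)^n)/(n+3)$. Then (H2) and (H3) hold and $\tilde x=0$. The numbers $s_n=(-1)^{n+1}x_n$ satisfy $s_{n+1}=(1-\alpha_n)s_n+(-1)^n\alpha_n$, so

$$\sum_{k=1}^n\alpha_ks_k=s_1-s_{n+1}+\sum_{k=1}^n(-1)^k\alpha_k=\log n+O(1).$$

If $x_n\to0$, the left side would be $o(\log n)$. Hence $(x_n)$ does not converge to $\tilde x$.
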